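\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Jac}{Jac}

\title{Finsler Graph Laplacians, Sharp Bandwidths, and Heat Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roddenberry and Baraniuk discretize the nonlinear Finsler Laplacian on $n$ random points of a $d$-dimensional manifold, and state uniform convergence at a bandwidth $\eps$ of order $(\log n/n)^{1/(3d+4)}$.
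We show that, above the connectivity scale and away from critical points of the input, the exact condition is $n\eps^{d+2}/\log n\to\infty$, and that their operator attains the minimax rate.
Near critical points it computes a local average, so uniform convergence for all inputs holds only in Riemannian geometry.
We then prove that the associated graph neural network converges to the Finsler heat flow whenever $n^{-\gamma}\le\eps\to0$ with $\gamma<1/(d+1)$, a range that includes bandwidths at which the operator itself diverges.
A vanishing viscosity extends this down to the connectivity scale.
\end{abstract}

\section{Introduction}

A graph neural network on a point cloud can be interpreted geometrically when it has a limit on the underlying manifold.
Roddenberry and Baraniuk~\cite{RB} designed a network for which the intended limit is the heat flow of a Finsler metric.
Its layer, the \emph{Finsler graph Laplacian}, estimates a gradient by local least squares, applies a nonlinear Legendre map, and returns to the nodes through the adjoint of the gradient estimator.

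Their main theorem asserts that this layer converges uniformly over the sample for every $C^3$ input.
The argument takes $\eps\asymp(\log n/n)^{1/(3d+4)}$ and arrives at an error of that order.
Such a graph is very dense: on a surface, each node has more than $n^{4/5}$ neighbors.
The theorem also does not address the network, since solutions of the Finsler heat equation are typically not even $C^2$~\cite{OS}.

We determine when the layer converges, and show that the network converges under weaker conditions.
Specifically, we
\begin{enumerate}
\item Estimate the layer uniformly on the whole manifold for every Lipschitz nonlinearity, with second-order bias away from critical points for smooth data (Theorem~\ref{thm:layer})
\item Give necessary and sufficient conditions for uniform convergence, which corrects the statement of~\cite{RB} at critical points, and prove minimax optimality (Theorem~\ref{thm:sharp})
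\item Prove convergence of the network, with a rate and uniformly over learned metrics, beyond the threshold at which the layer stops converging (Theorem~\ref{thm:flow}).
\end{enumerate}

\noindent{\bf Related Work.}~
For linear graph Laplacians, the fluctuation scale $(\log n/(n\eps^{d+2}))^{1/2}$ and the bias $\eps^2$ are classical~\cite{GK,HAL,Singer}.
Convergence under $n\eps^{d+2}/\log n\to\infty$ was recently proved for kernels built from a Finsler distance~\cite{DBK}; those operators and their limits are linear.
Minimax rates for eigenpairs appear in~\cite{GLV}, spectral convergence on sparse graphs in~\cite{AV}, and rates for $p$-Laplacian problems in~\cite{WFT}.
The energies in these last three works are sums of pairwise differences, and so penalize oscillation between neighbors.
The energy of~\cite{RB} lacks this coercivity, as is known for continuum energies built from radial nonlocal gradients~\cite{DT}.
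We know of no convergence analysis of the Finsler graph Laplacian other than~\cite{RB}.

Several of our tools are borrowed.
Writing a radial first-moment kernel as a gradient is familiar from mean shift~\cite{Cheng} and nonlocal elasticity~\cite{BCM}.
Splitting the error of a monotone scheme into a gradient error and a defect in integration by parts is the approach of the gradient discretisation method~\cite{GDM}.
We also use a sampling inequality of the kind found in~\cite{WR}, and the standard many-bumps method for lower bounds~\cite{Tsy}.
The main new ingredient is Proposition~\ref{prop:weak}, which bounds the defect in integration by parts on a random cloud without coercivity.

\section{Finsler Laplacians}

Throughout, $\M\subset\R^D$ is a smooth compact submanifold of dimension $d\ge1$ without boundary, and $\mu=p\,dx$ is a probability measure on $\M$ with positive density $p\in C^2$.
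We write $P=P_x$ for the orthogonal projection onto $T_x\M$.
A \emph{Minkowski norm} $F^*$ on $\R^D$ is positively homogeneous of degree one and, off the origin, positive and smooth with $\nabla^2(F^*)^2\succ0$.
Its Legendre map is $J=\nabla\frac12(F^*)^2$; we call such a map $J$ \emph{Minkowski}.
The Finsler Laplacian is the $L^2(\mu)$-gradient of $\int\frac12F^*(\nabla f)^2d\mu$, namely
\begin{equation}\label{eq:Delta}
\Delta[f]=-\frac1p\dv(p\sigma),\qquad \sigma=PJ(\nabla f).
\end{equation}
This is the operator defined by the energy in~\cite{RB}, with the sign and the projection made explicit.

We use \eqref{eq:Delta} for any Lipschitz $J:\R^D\to\R^D$ with $J(0)=0$, which includes the ReLU networks and the $\ell_3$ example of~\cite{RB}.
For $f\in C^2$ the flux $\sigma$ is Lipschitz, so $\Delta[f]$ belongs to $L^\infty$ and is almost surely defined at every sample point.
It need not be continuous, because $J$ need not be differentiable at zero (compare~\cite{OS}).

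\begin{example}\label{ex:circle}
On the unit circle with uniform density, take the Randers norm $F^*(\xi)=|\xi|+\xi_2/2$ and $f(\cos t,\sin t)=-\cos t$.
The flux is $(1\pm\frac12\cos t)^2\sin t$ where $\pm\sin t>0$.
Hence $\Delta[f]$ jumps from $-1/4$ to $-9/4$ at $t=0$.
\end{example}

\subsection{The Finsler Graph Laplacian}

Draw $\X=\{x_1,\dots,x_n\}$ independently from $\mu$, with empirical measure $\mu_n$.
Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ refer to $L^2(\mu_n)$.
Our standing assumption on the bandwidth $\eps=\eps_n$ is that it lies above the connectivity scale:
\begin{equation}\label{eq:standing}
\eps\to0,\qquad \delta:=\Big(\frac{\log n}{n\eps^d}\Big)^{1/2}\to0 .
\end{equation}
Fix a smooth radial kernel $\kappa\ge0$ supported in the unit ball, with $\int_{\R^d}\kappa(v)v_1^2\,dv=1$, and put $\kappa_\eps=\eps^{-d}\kappa(\cdot/\eps)$.
With $K(z)=-\eps^{-2}\kappa_\eps(z)z$, define
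\begin{equation}\label{eq:ops}
\begin{aligned}
\Sigma(x)&=\int K(x-y)\otimes(y-x)\,d\mu_n(y),\\
b[f](x)&=\int K(x-y)\,(f(y)-f(x))\,d\mu_n(y),\\
b^*[V](x)&=\int K(y-x)\cdot(V(x)+V(y))\,d\mu_n(y).
\end{aligned}
\end{equation}
Since $K$ is odd, $b^*$ is the adjoint of $b$ in $L^2(\mu_n)$.
The empirical gradient $G$ and the Finsler graph Laplacian $\cL$ of~\cite{RB} are\footnote{The covariance $\Sigma$ is called $C_{\eps,n}$ in~\cite{RB}. Normalizing $\kappa$ differently only puts a constant in front of $\eps^4$, which affects no proof. The proofs also cover the rank-$d$ pseudoinverse used in their experiments.}
\[
Gf=\Sigma^\dagger b[f],\qquad \cL[f]=b^*\big[\Sigma^\dagger J(Gf)\big],\qquad \Sigma^\dagger=(\Sigma^4+\eps^4I)^{-1}\Sigma^3 .
\]
In particular, $\langle\cL[f],e\rangle_n=\langle J(Gf),Ge\rangle_n$ for all $e:\X\to\R$.

Let $\Phi(z)=\int_{|z|}^\infty s\kappa(s)\,ds$ and $\Phi_\eps=\eps^{-d}\Phi(\cdot/\eps)$.
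Then $K=\nabla\Phi_\eps$, and integration by parts gives $\int_{\R^d}\Phi=1$.
Thus
\[
A_\eps h(x)=\int_\M\Phi_\eps(x-y)h(y)\,dy
\]
is a local average of $h$.
For $\Gamma\subset\M$, write $\err_\Gamma[f]=\max_{x_j\in\Gamma}|\cL[f](x_j)-\Delta[f](x_j)|$.

\begin{theorem}\label{thm:layer}
Assume \eqref{eq:standing}. For all large $n$, each of the following holds with probability at least $1-2n^{-2}$.
\begin{enumerate}
\item[(a)] If $J$ is Lipschitz and $f\in C^3$, then
\[
\max_{j\le n}\big|\cL[f](x_j)-A_\eps\Delta[f](x_j)\big|\le C\Big(\eps+\sqrt{\frac{\log n}{n\eps^{d+2}}}\Big).
\]
\item[(b)] Let $J$ be Minkowski, $\alpha\in\{1,2\}$, $p\in C^{1+\alpha}$ and $f\in C^{2+\alpha}$. If $\Gamma\subset\{\nabla f\ne0\}$ is compact, then
\[
\err_\Gamma[f]\le C\Big(\eps^\alpha+\sqrt{\frac{\log n}{n\eps^{d+2}}}\Big).
\]
For linear $J$ one may take $\Gamma=\M$.
\end{enumerate}
The constants do not depend on $n$ or $\eps$. They depend on $p$ only through $\min p$ and $\|p\|_{C^{1+\alpha}}$, with $\alpha=1$ in (a).
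\end{theorem}

\begin{corollary}\label{cor:layer}
Let $J$ be Lipschitz, $f\in C^3$, $\eps\to0$ and $n\eps^{d+2}/\log n\to\infty$.
Almost surely, $\|\cL[f]-\Delta[f]\|_{L^q(\mu_n)}\to0$ for every $1\le q<\infty$.
If $\Delta[f]$ has a continuous representative, then $\err_\M[f]\to0$ almost surely.
\end{corollary}

Both are proved in Appendix~\ref{app:layer}.

\subsection{Sharpness}

With $\eps=(\log n/n)^{1/(d+2+2\alpha)}$, the error in Theorem~\ref{thm:layer}(b) is of order $(\log n/n)^{\alpha/(d+2+2\alpha)}$.
On a surface, the exponent $1/10$ of~\cite{RB} becomes $1/6$ for $\alpha=1$ and $1/4$ for $\alpha=2$.
The next result shows that the bandwidth condition, the treatment of critical points, and the rate are all best possible.

\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:standing} and let $J$ be Minkowski. In (a) and (c), let $f\in C^3$ and let $\Gamma\subset\{\nabla f\neq0\}$ be compact with nonempty interior.
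\begin{enumerate}
\item[(a)] We have $\err_\Gamma[f]\to0$ almost surely if and only if $n\eps^{d+2}/\log n\to\infty$.
If $n\eps^{d+4}/\log n\to0$, then $\err_\Gamma[f]\ge c\,(\log n/(n\eps^{d+2}))^{1/2}$ with probability tending to one, for some $c>0$.
\item[(b)] We have $\err_\M[f]\to0$ almost surely for every $f\in C^3$ if and only if $n\eps^{d+2}/\log n\to\infty$ and the restriction of $F^*$ to every tangent space comes from an inner product.
\item[(c)] Let $\alpha\in\{1,2\}$ and $f\in C^{2+\alpha}$. Fix a positive density $p_0\in C^{1+\alpha}$, and let $\mathcal P$ consist of the densities with $\|p-p_0\|_{C^{1+\alpha}}\le\frac12\min p_0$. For some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\widehat L}\ \sup_{p\in\mathcal P}\
\PP\Big\{\max_{x_j\in\Gamma}|\widehat L_j-\Delta[f](x_j)|\ge c\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{d+2+2\alpha}}\Big\}\ge\frac12 .
\]
Here $\widehat L$ ranges over all measurable $\R^n$-valued functions of the sample, which may depend on $\M$, $J$ and $f$.
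\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}.

\begin{remark}
By part (b), the main theorem of~\cite{RB} does not hold as stated for non-Riemannian metrics, even at the bandwidth chosen there.
Its proof uses a Taylor expansion of the flux, which is unavailable at critical points such as the one in Example~\ref{ex:circle}.
Theorem~\ref{thm:layer}(a) and Corollary~\ref{cor:layer} are valid on all of $\M$.
\end{remark}

\section{The Continuum Limit of Finslerian Graph Neural Networks}

Fix $0<\lambda\le\Lambda$.
Let $\mathcal J$ be the class of $\Lambda$-Lipschitz gradient maps $J:\R^D\to\R^D$ with $J(0)=0$ and
\[
(J(\xi)-J(\zeta))\cdot(\xi-\zeta)\ge\lambda|\xi-\zeta|^2 .
\]
For suitable $\lambda,\Lambda$, this class contains any given Minkowski map.
The same is true of the networks $J(\xi)=\mathsf W^\top\varrho(\mathsf W\xi)$ of~\cite{RB}, with $\mathsf W$ of rank $D$ and $\varrho$ a leaky ReLU.
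We compare the heat flow $f$ on $\M$ with the flow $g$ on $\X$:
\begin{equation}\label{eq:flows}
\dot f=-\Delta[f],\quad f(0)=f_0;\qquad\qquad \dot g=-\cL[g]-\theta Lg,\quad g(0)=g_0 .
\end{equation}
The case $\theta=0$ is the Finslerian graph neural network of~\cite{RB} with constant weights.
The optional viscosity $\theta\in[0,1]$ multiplies the ordinary graph Laplacian
\[
Lg(x)=\eps^{-d-2}\int_{|x-y|\le6\eps}(g(x)-g(y))\,d\mu_n(y).
\]

\begin{theorem}\label{thm:flow}
Assume \eqref{eq:standing}, and fix $T>0$ and $\eta\in(0,1)$.
There is a constant $C$ such that, for all large $n$, the following holds with probability at least $1-n^{-2}$.
Simultaneously for all $J\in\mathcal J$, $\theta\in[0,1]$, $f_0\in H^2(\M)$ and $g_0:\X\to\R$,
\[
\sup_{t\le T}\|g(t)-A_\eps f(t)\|_n\le C\|g_0-A_\eps f_0\|_n
+C\Big(\eps+\sqrt\theta+\frac{\delta^{2-\eta}}{\eps+\sqrt\theta}\Big)\|f_0\|_{H^2}.
\]
\end{theorem}

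As the event does not depend on $J$, the bound applies to a metric trained on the same point cloud.

\begin{corollary}\label{cor:flow}
Assume \eqref{eq:standing}. Let $f_0$ be continuous and $g_0=f_0|_\X$.
Then $\sup_{J\in\mathcal J}\sup_{t\le T}\|g(t)-A_\eps f(t)\|_n\to0$ almost surely in each of these cases:
\begin{enumerate}
\item[(a)] $\theta=0$ and $\eps\ge n^{-\gamma}$ for some $\gamma<1/(d+1)$;
\item[(b)] $\theta=\delta^2$, with no further condition on $\eps$.
\end{enumerate}
If $f_0\in C^2$ and $\eps=n^{-1/(d+2)}$, the error is almost surely at most $n^{-1/(d+2)+o(1)}$ in both cases.
\end{corollary}

Appendix~\ref{app:flow} contains the proofs.
The average $A_\eps$ appears because point values are not controlled by the $H^2$ norm in high dimension.
For fixed $J$, $t$ and $f_0\in H^2$ it can be dropped at a cost of order $\eps$ in probability, since $\mathbb E\|A_\eps f(t)-f(t)\|_n^2\le C\eps^2\|f(t)\|_{H^1}^2$.

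\begin{example}
Let $J$ be Minkowski and $\eps=n^{-\gamma}$ with $1/(d+2)<\gamma<1/(d+1)$.
By Theorem~\ref{thm:sharp}(a), $\max_j|\cL[f_0](x_j)|\to\infty$ in probability for every smooth $f_0$ with $\nabla f_0\not\equiv0$.
By Corollary~\ref{cor:flow}(a), the unmodified network started from $f_0$ still converges to the Finsler heat flow.
\end{example}

The reason is the structure of the noise in the layer, which has size $\delta/\eps$.
Proposition~\ref{prop:weak} shows that its pairing with a node function $e$ is at most about $\delta\|Ge\|_n+(\delta+\delta^2/\eps)\|e\|_n$, and the dissipation of the flow absorbs the first term.

\section{Conclusion}

Away from critical points, the Finsler graph Laplacian converges uniformly under the same bandwidth condition as a linear graph Laplacian, and no estimator has a better worst-case rate.
The network built from it converges through critical points and on sparser graphs.
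We do not know whether the exponent $1/(d+1)$ in Corollary~\ref{cor:flow}(a) is sharp, or whether viscosity is really needed to reach the connectivity scale.

\appendix

\section{Empirical Gradient Estimation}\label{app:grad}

In all proofs $n$ is large, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$, $\eps$ or the base point.
Put $\nu=\mu_n-\mu$ and $Q=I-P$, so that $|Q_x(y-x)|\lesssim|y-x|^2$ for $x,y\in\M$.
The balls $B(x,r)=\{y\in\M:|y-x|\le r\}$ are geodesically convex for small $r$.
We differentiate vector-valued functions componentwise and use the scaled norms
\[
\|\phi\|_{k,r;U}=\max_{i\le k}\ r^i\sup_U|\nabla^i\phi|,
\]
omitting $U$ when $U=\M$.
Let $m(x)=\int K(x-y)\,d\mu_n(y)$.
The symbols $\bar\Sigma,\bar b,\bar b^*,\bar m$ denote $\Sigma,b,b^*,m$ with $\mu_n$ replaced by $\mu$.

\subsection{Local Kernel Moments}

\begin{lemma}\label{lem:moments}
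Let $\alpha\in\{1,2\}$, $p,h\in C^{1+\alpha}$ and $f\in C^{2+\alpha}$. Each of
\[
\bar\Sigma-pP,\qquad \bar b[f]-p\nabla f,\qquad A_\eps h-h
\]
is $O(\eps^2)$ in $C^0$ and $O(\eps^\alpha)$ in $C^1$.
Moreover, $|\bar m|\lesssim1$ and $\|\nabla A_\eps p\|_{k,\eps}\lesssim1$ for each $k$.
For every Lipschitz tangent field $W$,
\begin{equation}\label{eq:parts}
\bar b^*[W]=-A_\eps\dv(pW)-W\cdot\nabla A_\eps p .
\end{equation}
\end{lemma}

\begin{proof}
Using a smooth local orthonormal frame, write $y=\exp_x(\eps v)$ with $|v|\le2$, and $z=(y-x)/\eps$.
Let $\Jac$ be the Jacobian of $\exp_x$ at $\eps v$.
Then $\bar\Sigma$, $\bar b[f]$ and $A_\eps h$ are the integrals against $\Jac\,dv$ of
\[
\kappa(z)z^{\otimes2}p(y),\qquad \kappa(z)z\,\frac{f(y)-f(x)}{\eps}\,p(y),\qquad \Phi(z)h(y).
\]
Writing the difference quotients as integrals of derivatives shows that these expressions are $C^{1+\alpha}$ in $(x,\eps)$, including at zero and negative $\eps$.
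They and $\Jac$ are invariant under $(\eps,v)\mapsto(-\eps,-v)$.
So the integrals are even in $\eps$, with values $pP$, $p\nabla f$ and $h$ at $\eps=0$.
Taylor's theorem in $\eps$ gives the first assertion.

The same formula shows that $A_\eps1$ is bounded in every $C^k$.
At $x_0$, the $i$-th derivatives of $A_\eps(p-p(x_0))$ are $O(\eps^{1-i})$. Together these bound $\|\nabla A_\eps p\|_{k,\eps}$.
Since $K=\nabla\Phi_\eps$, we have $P\bar m=\nabla A_\eps p$, while $|Q_xK(x-y)|\lesssim\eps^{-d}$ bounds $Q\bar m$.
Finally, the $W(x)$ term of $\bar b^*[W](x)$ is $-W\cdot\bar m=-W\cdot\nabla A_\eps p$, and the $W(y)$ term is $-A_\eps\dv(pW)$ by the divergence theorem on $\M$.
\end{proof}

These estimates are local. Since $A_\eps1=1+O(\eps^2)$, we also have, for Lipschitz $h$,
\begin{equation}\label{eq:avg}
|A_\eps h(x)-h(x)|\lesssim\eps\sup_{B(x,\eps)}(|h|+|\nabla h|).
\end{equation}

\subsection{Concentration Inequalities}

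We use Bernstein's inequality in the following form.
The mean of $n$ independent copies of a variable $Y$, with $|Y|\le a$ and $\mathbb E|Y|^2\le s^2$, deviates from $\mathbb EY$ by more than $t$ with probability at most $4\exp(-cnt^2/(s^2+at))$.
Put $\delta_r=(\log n/(nr^d))^{1/2}$.

\begin{lemma}\label{lem:event}
There are $r_0>0$ and an event $\Omega_n$ of probability at least $1-n^{-2}$ on which
\[
\Big|\int\phi\,d\nu\Big|\lesssim\delta_r\,r^d\,\|\phi\|_{d+2,r}
\]
for all $r\le r_0$ with $\delta_r\le1$, all $x\in\M$, and all $\phi\in C^{d+2}(\M)$ supported in $B(x,r)$.
On $\Omega_n$, $\mu_n(B(x,r))\asymp r^d$ whenever $r$ and $\delta_r$ are below a fixed small constant.
\end{lemma}

\begin{proof}
It suffices to treat dyadic $r$, centers $x$ in an $r$-net, and $\phi$ supported in $B(x,2r)$.
There are $O(n)$ such pairs $(x,r)$.
In the coordinates $\exp_x(rv)$, the function $\phi$ is supported in $|v|\le3$.
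Fix a smooth cutoff $0\le\chi\le1$ that equals one there and is supported in $|v|<4$.
Fourier expansion on $[-4,4]^d$ gives
\[
\phi=\sum_{\ell\in\mathbb Z^d}c_\ell\phi_\ell,\qquad
\phi_\ell=\chi(v)e^{i\pi\ell\cdot v/4},\qquad
|c_\ell|\lesssim(1+|\ell|)^{-d-2}\|\phi\|_{d+2,r}.
\]
We have $|\phi_\ell|\le1$ and $\int|\phi_\ell|^2d\mu\lesssim r^d$.
As $\delta_r\le1$, Bernstein's inequality gives $\PP\{|\int\phi_\ell\,d\nu|>t\delta_rr^d\}\le4n^{-ct}$ for $t\ge1$.
Take $t=C(1+|\ell|)$ with $C$ large, and sum over $\ell$ and $(x,r)$.
The first claim follows because $\sum_\ell(1+|\ell|)^{-d-1}<\infty$.
The second follows by applying the first to bump functions.
\end{proof}

\subsection{Covariance and Gradient Estimation}

For a symmetric matrix $X$ near the compact set $\{p(x)P_x:x\in\M\}$, let $X^+$ invert $X$ on its $d$ leading eigendirections and vanish on the others.
Because of the spectral gap, $X\mapsto X^+$ is smooth there.

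\begin{lemma}\label{lem:cov}
On $\Omega_n$ we have $\|\Sigma-\bar\Sigma\|_{k,\eps}\lesssim\delta$ for each $k$, $|m|\lesssim1+\delta/\eps$, and
\begin{gather}
\Sigma^\dagger=p^{-1}P-p^{-2}(\Sigma-\bar\Sigma)P+O(\eps^2+\delta^2),\qquad
\Sigma^\dagger\Sigma=P+O(\eps^2+\eps\delta),\label{eq:dagger}\\
|(\Sigma^\dagger(x)-\Sigma^+(x))(y-x)|\lesssim\eps^4\qquad\text{for }y\in B(x,\eps).\label{eq:soft}
\end{gather}
For $f\in C^{2+\alpha}$ with $\alpha\in\{1,2\}$, moreover,
\begin{equation}\label{eq:grad}
b[f]=\bar b[f]+O(\delta+\eps^{1+\alpha}),\qquad Gf=\nabla f+O(\eps^2+\eps\delta).
\end{equation}
\end{lemma}

\begin{proof}
For the first two bounds, apply Lemma~\ref{lem:event} with $r=\eps$ to the integrands of $\Sigma$, of its derivatives in $x$, and of $m$.
Since $\|Q_x(\cdot-x)\|_{d+2,\eps;B(x,\eps)}\lesssim\eps^2$, the same lemma gives $(\Sigma-\bar\Sigma)Q=O(\eps\delta)$.
Hence $\Sigma=P\Sigma P+O(\eps^2+\eps\delta)$ by Lemma~\ref{lem:moments}, and therefore
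\[
\Sigma^+=(P\Sigma P)^++O(\eps^2+\eps\delta),\qquad \Sigma^+\Sigma=P+O(\eps^2+\eps\delta).
\]
Now $P\Sigma P=pP+P(\Sigma-\bar\Sigma)P+O(\eps^2)$. A Neumann series on $T_x\M$ proves \eqref{eq:dagger} with $\Sigma^+$ in place of $\Sigma^\dagger$.

The $d$ leading eigenvalues $s$ of $\Sigma$ are of order one, and for them $s^3/(s^4+\eps^4)=s^{-1}+O(\eps^4)$.
Since $\Sigma\succeq0$ and $|Q\Sigma Q|\lesssim\eps^2$, the min-max principle puts the other eigenvalues in $[0,C\eps^2]$, where $s^3/(s^4+\eps^4)=O(\eps^2)$.
Thus $\Sigma^\dagger-\Sigma^+=O(\eps^2)$, which gives \eqref{eq:dagger}.
The component of $y-x$ in the small eigenspaces is $(I-\Sigma^+\Sigma)(y-x)=O(\eps^2)$, which gives \eqref{eq:soft}.

Extend $f$ to be constant along normal directions. On $B(x,\eps)$, write $f(y)-f(x)=\sum_{i=1}^{1+\alpha}\pi_i(y-x)+O(\eps^{2+\alpha})$, with $\pi_i$ a homogeneous polynomial of degree $i$.
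By Lemma~\ref{lem:event}, $\pi_i$ contributes $O(\eps^{i-1}\delta)$ to $b[f]-\bar b[f]$, and the remainder contributes $O(\eps^{1+\alpha})$.
This is the first part of \eqref{eq:grad}.
The contribution of $\pi_1$ is exactly $(\Sigma-\bar\Sigma)\nabla f$.
So $b[f]=\Sigma\nabla f+O(\eps^2+\eps\delta)$ by Lemma~\ref{lem:moments}, and \eqref{eq:dagger} gives the second part.
\end{proof}

From \eqref{eq:ops} and the identity $b^*[V](x)=\int K(y-x)\cdot(V(y)-V(x))\,d\mu_n(y)-2V(x)\cdot m(x)$, we obtain two bounds on $\Omega_n$:
\begin{equation}\label{eq:bstar}
|b^*[V](x)|\lesssim\eps^{-1}\sup_{B(x,\eps)}|V|,\qquad
|b^*[V](x)|\lesssim(1+\delta/\eps)\|V\|_{C^1(B(x,\eps))}.
\end{equation}

\section{Proof of Laplacian Convergence}\label{app:layer}

Set $W=\sigma/p$. This is a Lipschitz tangent field, and $\Delta[f]=-\dv(pW)-W\cdot\nabla p$.
Note that $\delta/\eps=(\log n/(n\eps^{d+2}))^{1/2}$.

\subsection{Proof of Theorem~\ref{thm:layer}}

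Conditionally on $x_j$, the function $y\mapsto K(y-x_j)\cdot(W(y)-W(x_j))$ is $O(\eps^{-d})$ and vanishes at $x_j$. Under $\mu$ it has mean $O(1)$ and second moment $O(\eps^{-d})$.
By Bernstein's inequality for the other $n-1$ points, its integral against $\nu$ is $O(\delta)$ with probability at least $1-n^{-3}$.
So there is an event $\Omega_n'\subset\Omega_n$ of probability at least $1-2n^{-2}$ on which, at every node $x$,
\begin{equation}\label{eq:noise}
b^*[W](x)=\bar b^*[W](x)+2W(x)\cdot\int K(y-x)\,d\nu(y)+O(\delta).
\end{equation}
We work on $\Omega_n'$. The middle term is $O(\delta/\eps)$ by Lemma~\ref{lem:event}.

\emph{Part (a).}
By \eqref{eq:parts}, Lemma~\ref{lem:moments}, and \eqref{eq:avg} applied to $W\cdot\nabla p$,
\begin{equation}\label{eq:pop}
\bar b^*[W]=A_\eps\Delta[f]+O(\eps).
\end{equation}
Since $J$ is Lipschitz, \eqref{eq:dagger} and \eqref{eq:grad} give
\begin{equation}\label{eq:flux}
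\Sigma^\dagger J(Gf)=W-V+O(\eps^2+\delta^2),\qquad V:=p^{-1}(\Sigma-\bar\Sigma)W=O(\delta).
\end{equation}
The first bound in \eqref{eq:bstar} yields $\cL[f]=b^*[W]+O(\eps+\delta/\eps)$.
With \eqref{eq:noise} and \eqref{eq:pop}, this proves (a).

\emph{Part (b).}
Choose a compact neighborhood $\Gamma'$ of $\Gamma$ such that $J$ is smooth near $\nabla f(\Gamma')$; for linear $J$, take $\Gamma'=\M$.
On $\Gamma'$, both $\dv\sigma$ and $\Delta[f]$ are $C^\alpha$.
The case $\alpha=1$ now follows from (a) and \eqref{eq:avg}.

Let $\alpha=2$.
By \eqref{eq:soft}, replacing $\Sigma^\dagger$ by $\Sigma^+$ changes $Gf$ by $O(\eps^3)$, and hence changes $\cL[f]$ by $O(\eps^2)$.
In each term of $\cL[f]$, the outer symmetric matrix $\Sigma^\dagger$ is paired with an edge vector at its own base point. Replacing it too therefore costs $O(\eps^{-2}\eps^4)$.
Thus
\[
\cL[f]=b^*[\Xi(\Sigma,b[f])]+O(\eps^2),\qquad \Xi(X,w):=X^+J(X^+w).
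\]
The map $\Xi$ is smooth near the values of $(pP,p\nabla f)$ on $\Gamma'$, and $\Xi(pP,p\nabla f)=W$.
By Lemmas~\ref{lem:moments} and~\ref{lem:cov}, on $\Gamma'$ we have
\[
\Xi(\Sigma,b[f])-\Xi(\bar\Sigma,\bar b[f])=O(\delta+\eps^3)\ \text{ in }C^0,\qquad
\Xi(\bar\Sigma,\bar b[f])-W=O(\eps^2)\ \text{ in }C^1 .
\]
Apply the first bound in \eqref{eq:bstar} to the first difference and the second bound to the second.
This gives $\cL[f]=b^*[W]+O(\eps^2+\delta/\eps)$ on $\Gamma$.
Finally, \eqref{eq:parts} and Lemma~\ref{lem:moments} give $\bar b^*[W]=\Delta[f]+O(\eps^2)$ on $\Gamma$, and \eqref{eq:noise} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:layer}}

Let $h=\Delta[f]$. By Theorem~\ref{thm:layer}(a) and the Borel--Cantelli lemma, it suffices to estimate $A_\eps h-h$.
These functions are uniformly bounded and tend to zero in $L^q(\mu)$.
Hoeffding's inequality and Borel--Cantelli give $\int|A_\eps h-h|^q\,d\nu\to0$ almost surely, for every integer $q\ge1$.
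If $h$ is continuous, then $A_\eps h\to h$ uniformly. \qed

\section{Proof of Sharpness}\label{app:sharp}

\subsection{Indistinguishable Densities}

\begin{lemma}\label{lem:bumps}
Suppose $\delta_r\to0$ and $N\ge n^{1/8}$.
Let $\psi_1,\dots,\psi_N$ have disjoint supports of volume $O(r^d)$, with $|\psi_k|\lesssim1$ and $\int\psi_k\,dx=0$.
Let $s=c_1\delta_r$ with $c_1>0$ small enough, and let $\PP_k$ be the law of the sample under the density $p+s\psi_k$.
Then the total variation distance between $\frac1N\sum_k\PP_k$ and $\PP$ tends to zero.
\end{lemma}

\begin{proof}
The likelihood ratios $\ell_k=d\PP_k/d\PP$ satisfy $\mathbb E[\ell_k\ell_l]=(1+s^2\int\psi_k\psi_l/p)^n$.
This equals one for $k\ne l$, and is at most $n^{Cc_1^2}$ for $k=l$.
So $\mathbb E(\frac1N\sum_k\ell_k-1)^2\le n^{Cc_1^2-1/8}\to0$.
\end{proof}

Euler's identity gives $\sigma\cdot\nabla f=F^*(\nabla f)^2$, so $|\sigma|$ and $|W|$ are bounded below on $\Gamma$.
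Fix a closed ball $\Gamma_0$ in the interior of $\Gamma$.

\subsection{Proof of Theorem~\ref{thm:sharp}(a)}

Sufficiency follows from Theorem~\ref{thm:layer}(b).
If $\delta/\eps\not\to0$, then $\delta\gtrsim\eps$ along a subsequence, and on it $\eps^2=o(\delta)$.
The condition $\eps^2=o(\delta)$ is the same as $n\eps^{d+4}/\log n\to0$.
It therefore remains to prove the lower bound under this condition, by an argument that also applies along subsequences.

\emph{The leading fluctuation.}
Work on $\Omega_n'$, with $V$ as in \eqref{eq:flux}. We claim that
\begin{equation}\label{eq:bV}
b^*[V](x)=\int_\M K(y-x)\cdot(\Sigma-\bar\Sigma)(y)W(x)\,dy+O(\delta+\delta^2/\eps).
\end{equation}
The $V(x)$ term of $b^*[V](x)$ is $-V\cdot m=O(\delta+\delta^2/\eps)$.
In the $V(y)$ term, replacing $(W/p)(y)$ by $(W/p)(x)$ costs $O(\delta)$.
The resulting integrand has $\|\cdot\|_{d+2,\eps}\lesssim\delta\eps^{-d-1}$.
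Since Lemma~\ref{lem:event} holds for all test functions at once, replacing $\mu_n$ by $\mu$ costs $O(\delta^2/\eps)$.
Replacing $p(y)$ by $p(x)$ costs another $O(\delta)$, and \eqref{eq:bV} follows.

Combine \eqref{eq:noise}--\eqref{eq:bV}, using $\delta\le\eps+\delta^2/\eps$. At all nodes in $\Gamma$,
\begin{equation}\label{eq:linear}
\cL[f]-\Delta[f]=\eps^{-1}W\cdot Z+O(\eps+\delta^2/\eps),\qquad Z(x):=\int\Theta(x,z)\,d\nu(z),
\end{equation}
where
\[
\Theta(x,z)=2\eps K(z-x)-\eps^{-1}\int_\M\kappa_\eps(z-y)(z-y)^{\otimes2}K(y-x)\,dy .
\]
The remainder in \eqref{eq:linear} is $o(\delta/\eps)$.
The kernel $\Theta$ vanishes for $|z-x|>2\eps$, and its derivatives of order $i$ are $O(\eps^{-d-i})$.
So $|Z|\lesssim\delta$ and $|\nabla Z|\lesssim\delta/\eps$ on $\Omega_n$.

Uniformly in $x$ and in bounded $v\in T_x\M\simeq\R^d$,
\[
\eps^d\Theta(x,\exp_x\eps v)\to\Theta_0(v):=2\nabla\Phi(v)-\int_{\R^d}\kappa(u)u^{\otimes2}\nabla\Phi(v-u)\,du .
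\]
The field $\Theta_0$ is odd and supported in $|v|\le2$.
Since $\int\nabla\Phi\otimes v\,dv=-I$ and $\int\kappa(u)u^{\otimes2}du=I$, we have $\int\Theta_0\otimes v\,dv=-2I+I=-I$.
By Cauchy--Schwarz, $\int(w\cdot\Theta_0)^2dv\gtrsim|w|^2$ for every tangent vector $w$.

\emph{The size of its maximum.}
Choose $5\eps$-separated points $y_1,\dots,y_N\in\Gamma_0$ with $N\asymp\eps^{-d}$. As $\eps\le(\log n/n)^{1/(d+4)}$, we have $N\ge n^{1/8}$.
Define $\psi_k(\exp_{y_k}\eps v)=W(y_k)\cdot\Theta_0(v)/\Jac$ for $|v|\le2$, and $\psi_k=0$ elsewhere.
By oddness $\int\psi_k\,dx=0$, so Lemma~\ref{lem:bumps} applies with $r=\eps$.

Regard $Z$ as a fixed function of the sample, always centered using $\mu$.
Under $\PP_k$, the variable $W(y_k)\cdot Z(y_k)$ has mean
\[
s\Big(\int(W(y_k)\cdot\Theta_0)^2dv+o(1)\Big)\ge2c\delta
\]
for some $c>0$, and variance $O(1/(n\eps^d))=o(\delta^2)$.
By Chebyshev's inequality, the event $\{\max_lW(y_l)\cdot Z(y_l)\ge c\delta\}$ has $\PP_k$-probability tending to one, uniformly in $k$.
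By Lemma~\ref{lem:bumps}, its $\PP$-probability also tends to one.
On $\Omega_n$, each $y_l$ has a node within distance $C\delta^{2/d}\eps$, and moving to that node changes $W\cdot Z$ by $o(\delta)$.
Now \eqref{eq:linear} gives $\err_\Gamma[f]\ge c\delta/(2\eps)$ with probability tending to one. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}(b)}

By part (a), we may assume $\delta/\eps\to0$.
Let $H_x$ be the restriction of $\frac12(F^*)^2$ to $T_x\M$, so that $\nabla H_x=P_xJ$ there.
If every $H_x$ is quadratic, then $\sigma=\sum_i(\tau_i\cdot\nabla f)PJ(\tau_i)$ in a smooth orthonormal frame $(\tau_i)$.
Then $\Delta[f]$ is continuous, and Corollary~\ref{cor:layer} applies.

Suppose instead that $H_x$ is not quadratic for some $x$.
Since $H_x(\zeta)=\frac12\nabla^2H_x(\zeta)[\zeta,\zeta]$, the Hessian of $H_x$ is not constant off the origin.
Positive definite matrices span the symmetric ones, so there is $X\succ0$ for which
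\[
\varphi(u)=-\operatorname{tr}\big(\nabla^2H_x(Xu)X\big)
\]
is not constant. This function is continuous off the origin and homogeneous of degree zero.
Choose a smooth $f$ equal to $\frac12u^\top Xu$ in normal coordinates $u$ near $x$.
Terms of \eqref{eq:Delta} in which no second derivative falls on $f$ are $O(|u|)$, so $\Delta[f](\exp_xu)=\varphi(u)+O(|u|)$.
Consequently, uniformly for $0<|v|\le1$,
\[
(A_\eps\Delta[f]-\Delta[f])(\exp_x\eps v)\to(\Phi*\varphi)(v)-\varphi(v).
\]
The function $\Phi*\varphi$ is continuous at zero, while $\varphi$ has no limit there.
Hence the right side has absolute value at least some $c>0$ on an open ball $U\subset\{0<|v|<1\}$.
The probability that $\exp_x(\eps U)$ contains no node is at most $e^{-c'n\eps^d}$, which is summable.
By Theorem~\ref{thm:layer}(a), $\liminf_n\err_\M[f]\ge c$ almost surely. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}(c)}

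Let $r=(\log n/n)^{1/(d+2+2\alpha)}$, so that $\delta_r=r^{1+\alpha}$.
Choose $3r$-separated points $y_1,\dots,y_N\in\Gamma_0$ with $N\asymp r^{-d}$; then $N\ge n^{1/8}$.
Let $\chi$ be a smooth radial bump supported in $|v|<1$ and equal to one on $|v|\le\frac12$. Put
\[
\psi_k(\exp_{y_k}rv)=\chi(v)\,\sigma(y_k)\cdot v/\Jac,\qquad p_k=p_0+c_1r^{1+\alpha}\psi_k .
\]
For small $c_1$ we have $p_k\in\mathcal P$, and Lemma~\ref{lem:bumps} applies with $p=p_0$.
The density enters \eqref{eq:Delta} only through $-\sigma\cdot\nabla\log p$.
On $|v|\le\frac12$ we have $\sigma\cdot\nabla\psi_k=|\sigma(y_k)|^2/r+O(1)$.
So the values of $\Delta[f]$ under $p_k$ and under $p_0$ differ there by at least $2cr^\alpha$, for some $c>0$.
This ball contains a node with $\PP_k$-probability $1-o(1)$, uniformly in $k$.

Let $E$ be the event that $\widehat L$ has error less than $cr^\alpha$ on $\Gamma$ for the target defined by $p_0$.
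If $\PP(E)\le\frac12$, the claim holds with $p=p_0$.
Otherwise Lemma~\ref{lem:bumps} gives $k$ with $\PP_k(E)\ge\frac12-o(1)$, and the triangle inequality gives the claim with $p=p_k$. \qed

\section{Proof of Network Convergence}\label{app:flow}

This appendix is deterministic on $\Omega_n$.
Constants depend only on $\M,p,\kappa,\lambda,\Lambda,T$ and $\eta$.

\subsection{Regularity of the Heat Flow}

\begin{lemma}\label{lem:reg}
For $J\in\mathcal J$, the heat flow is a contraction semigroup on $L^2(\mu)$. For $f_0\in H^2$,
\[
\sup_{t\ge0}\|f(t)\|_{H^2}^2+\int_0^T\|\dot f\|_{H^1}^2\,dt\lesssim\|f_0\|_{H^2}^2 .
\]
\end{lemma}

\begin{proof}
Write $J=\nabla H$ with $H(0)=0$.
The functional $\int H(\nabla f)\,d\mu$, extended by $+\infty$ off $H^1$, is convex and lower semicontinuous on $L^2(\mu)$.
Its subdifferential is $\Delta$, with domain $\{f\in H^1:\Delta[f]\in L^2\}$, and is maximal monotone.
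As $J$ is Lipschitz, the domain contains $H^2$, and $\|\Delta[f]\|_{L^2}\lesssim\|f\|_{H^2}$.

Conversely, take a chart $u$ in which $\mu$ has density $\rho$ and $\nabla f=X(u)Df$. There
\[
-\dv a(u,Df)=\rho\,\Delta[f],\qquad a(u,\zeta)=\rho X^\top J(X\zeta).
\]
The field $a$ is Lipschitz and strongly monotone in $\zeta$, and $|a(u,\zeta)-a(u',\zeta)|\lesssim|u-u'||\zeta|$.
Test with $-D_{-h}(\chi^2D_hf)$, where $D_h$ is a difference quotient and $\chi$ a cutoff.
Young's inequality gives $\|\chi D_hDf\|_{L^2}\lesssim\|\Delta[f]\|_{L^2}+\|\nabla f\|_{L^2}$.
Also $\lambda\int|\nabla f|^2d\mu\le\int f\Delta[f]\,d\mu$.
Hence $\|f\|_{H^2}\lesssim\|\Delta[f]\|_{L^2}+\|f\|_{L^2}$ on the domain.

By \cite[Th\'eor\`eme~3.1]{Brezis}, a maximal monotone operator generates a contraction semigroup on the closure of its domain.
A trajectory that starts in the domain stays there and is Lipschitz in time, and $\|\Delta[f(t)]\|_{L^2(\mu)}$ is nonincreasing.
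Since zero is a solution, this bounds $\|f(t)\|_{H^2}$ and $\|\dot f(t)\|_{L^2}$.
Finally, $w=f(\cdot+h)-f$ satisfies $\frac12\frac d{dt}\|w\|^2_{L^2(\mu)}+\lambda\|\nabla w\|^2_{L^2(\mu)}\le0$.
Integrate, divide by $h^2$ and let $h\to0$ to obtain $2\lambda\int_0^T\|\nabla\dot f\|^2_{L^2(\mu)}dt\le\|\Delta[f_0]\|^2_{L^2(\mu)}$.
\end{proof}

\subsection{Local Norms}

Let $(z_a)$ be a maximal $\eps/2$-separated subset of $\M$, and put $jB_a=B(z_a,j\eps)$.
For fixed $j$ these balls have bounded overlap.
Choose a partition of unity $\chi_a$ supported in $B_a$, with $\|\chi_a\|_{k,\eps}\lesssim1$ for each $k$.
Define
\[
[\phi]_k^2=\sum_a\eps^d\|\phi\|^2_{k,\eps;3B_a}.
\]
Comparing a Lipschitz function with its mean on each ball gives
\begin{equation}\label{eq:sample}
\|\phi\|_n\lesssim[\phi]_0\lesssim\|\phi\|_{L^2}+\eps[\nabla\phi]_0 .
\end{equation}

Let $S$ be the heat semigroup of the Hodge Laplacian at time $\eps^2$, acting on functions and tangent fields.
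It commutes with $\dv$.
The spectral theorem and elliptic regularity give $\|S\phi\|_{H^{j+i}}\lesssim\eps^{-i}\|\phi\|_{H^j}$, as well as the first of the estimates
\begin{equation}\label{eq:smooth}
\|S\phi-\phi\|_{H^j}\lesssim\eps\|\phi\|_{H^{j+1}},\qquad [\nabla^jS\phi]_k\lesssim\|\phi\|_{H^j}.
\end{equation}
The second follows by summing the rescaled Sobolev inequality $\eps^d\|\psi\|^2_{k,\eps;3B_a}\lesssim\sum_{i\le k+d}\eps^{2i}\|\nabla^i\psi\|^2_{L^2(4B_a)}$.

For $e:\X\to\R$, put
\[
\cE(e)=\langle Le,e\rangle_n=\frac1{2\eps^{d+2}}\iint_{|x-y|\le6\eps}(e(x)-e(y))^2\,d\mu_n\,d\mu_n .
\]
The mass bounds in Lemma~\ref{lem:event} give $\eps^2\cE(e)\lesssim\|e\|_n^2$.
They also give $\|Qb[e]\|_n\lesssim\|e\|_n$, because $|Q_xK(x-y)|\lesssim\eps^{-d}$.
By \eqref{eq:dagger}, $|Pb[e]|\lesssim|Ge|+(\eps^2+\delta)|b[e]|$. Therefore
\begin{equation}\label{eq:inverse}
\eps\,\cE(e)^{1/2}\lesssim\|e\|_n,\qquad \|b[e]\|_n\lesssim\|Ge\|_n+\|e\|_n .
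\end{equation}

\subsection{Sampling Error in Weak Form}

\begin{proposition}\label{prop:weak}
Let $\beta\in(0,1)$, and fix an integer $k\ge\max\{d+2,\,d/(2\beta)\}$.
On $\Omega_n$, for every smooth tangent field $W$ and every $e:\X\to\R$,
\[
\big|\langle b^*[W]-\bar b^*[W],e\rangle_n\big|\lesssim
\delta^{1-\beta}\big([W]_k+[\nabla W]_k\big)\big(\|b[e]\|_n+\|e\|_n+\delta\,\cE(e)^{1/2}\big),
\]
with a constant that may depend on $\beta$ and $k$.
\end{proposition}

\begin{proof}
Put $w=[W]_k+[\nabla W]_k$ and $w_a=\|W\|_{k,\eps;3B_a}+\|\nabla W\|_{k,\eps;3B_a}$.
Let $c_a$ be the $\mu_n$-mean of $e$ on $3B_a$, and let $q_a^2=\eps^{-d-2}\int_{3B_a}|e-c_a|^2d\mu_n$.
Since $3B_a$ has diameter at most $6\eps$ and $\mu_n(3B_a)\asymp\eps^d$,
\begin{equation}\label{eq:sums}
\sum_a\eps^dw_a^2\lesssim w^2,\qquad \sum_a\eps^dc_a^2\lesssim\|e\|_n^2,\qquad \sum_a\eps^dq_a^2\lesssim\cE(e).
\end{equation}
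Define two smooth functions on $\M$:
\[
\tilde e(x)=\frac{\int\Phi_\eps(x-y)e(y)\,d\mu_n(y)}{\int\Phi_\eps(x-y)\,d\mu_n(y)},\qquad
\Psi(x)=\int K(x-y)(e(y)-\tilde e(x))\,d\mu_n(y).
\]
The denominator is $p+O(\eps^2+\delta)$, and is bounded in $\|\cdot\|_{k,\eps}$.
Subtract $c_a$ from $e$ and differentiate the kernels. Since $\int_{3B_a}|e-c_a|\,d\mu_n\lesssim\eps^{d+1}q_a$, we find
\begin{equation}\label{eq:local}
\|\tilde e-c_a\|_{k,\eps;2B_a}\lesssim\eps q_a,\qquad \|\Psi\|_{k,\eps;2B_a}\lesssim q_a .
\end{equation}
In particular, $\|e-\tilde e\|_n\lesssim\eps\,\cE(e)^{1/2}$.
At the nodes, $\Psi=b[e]+(e-\tilde e)m$.
The bound $|m|\lesssim1+\delta/\eps$ and \eqref{eq:inverse} then give
\begin{equation}\label{eq:Psi}
\|\Psi\|_n\lesssim\|b[e]\|_n+\|e\|_n+\delta\,\cE(e)^{1/2}.
\end{equation}

The quantity to be estimated is $\iint e(y)K(x-y)\cdot(W(x)+W(y))\,d\nu(x)\,d\mu_n(y)$.
Write $W(x)+W(y)=2W(x)-(W(x)-W(y))$, and use
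\[
\int K(x-y)e(y)\,d\mu_n(y)=\Psi(x)+\tilde e(x)\bar m(x)+\tilde e(x)\int K(x-y)\,d\nu(y).
\]
The quantity becomes $T_1+T_2+T_3+T_4$, where
\begin{align*}
T_1&=-\iint e(y)K(x-y)\cdot(W(x)-W(y))\,d\nu(x)\,d\mu_n(y),\\
T_2&=2\int\tilde e\,W\cdot\nabla A_\eps p\,d\nu,\\
T_3&=\iint\big((\tilde eW)(x)-(\tilde eW)(y)\big)\cdot K(x-y)\,d\nu(y)\,d\nu(x),\\
T_4&=2\int W\cdot\Psi\,d\nu .
\end{align*}
In $T_2$ we used that $W$ is tangent. In $T_3$ we symmetrized, using that $K$ is odd.

\emph{The terms $T_1$ and $T_2$.}
For $y\in B_a$ we have $\|W-W(y)\|_{k,\eps;2B_a}\lesssim\eps w_a$.
By Lemma~\ref{lem:event}, $\int K(x-y)\cdot(W(x)-W(y))\,d\nu(x)=O(\delta w_a)$, so $|T_1|\lesssim\delta w\|e\|_n$.
For $T_2$, insert the partition of unity and use Lemmas~\ref{lem:moments} and~\ref{lem:event}. With \eqref{eq:inverse}--\eqref{eq:local}, this gives
\[
|T_2|\lesssim\delta\sum_a\eps^dw_a(|c_a|+\eps q_a)\lesssim\delta w\|e\|_n .
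\]

\emph{The term $T_3$.}
By \eqref{eq:local}, $\|\tilde eW-c_aW(z_a)\|_{k,\eps;2B_a}\lesssim\eps w_a(|c_a|+q_a)$.
After multiplication by $\chi_a(x)$, the integrand is supported in $B_a\times2B_a$.
Its $\eps$-scaled derivatives, of order up to $d+2$ in each variable, are $O(\eps^{-d}w_a(|c_a|+q_a))$.
Apply Lemma~\ref{lem:event} first in $y$, to the integrand and its $x$-derivatives, and then in $x$. We obtain
\[
|T_3|\lesssim\delta^2\sum_a\eps^dw_a(|c_a|+q_a)\lesssim\delta^2w\big(\|e\|_n+\cE(e)^{1/2}\big).
\]

\emph{The term $T_4$.}
The bound \eqref{eq:Psi} controls $\Psi$ only at the nodes, so we pass to a scale at which $\Psi$ is nearly a polynomial.
Let $r=\delta^{2\beta/d}\eps$. Then $\delta_r=\delta^{1-\beta}\to0$ and $(r/\eps)^k\le\delta$.
Cover $\M$ by balls $B'$ of radius $r$, with bounded overlap and a partition of unity as before.
Assign to each $B'$ an index $a$ with $B'\subset2B_a$. Each index is used $O((\eps/r)^d)$ times.

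Let $\pi$ be the Taylor polynomial of $\Psi$ of degree $k-1$, in normal coordinates at the center of $B'$.
By \eqref{eq:local},
\[
\|\Psi-\pi\|_{k,r;B'}\lesssim(r/\eps)^kq_a\le\delta q_a .
\]
Let $0\le\chi\le1$ be a fixed bump function rescaled into $B'$.
Equivalence of norms on polynomials, followed by Lemma~\ref{lem:event}, gives
\[
\|\pi\|^2_{k,r;B'}\lesssim r^{-d}\int\chi|\pi|^2d\mu\le r^{-d}\int_{B'}|\pi|^2d\mu_n+C\delta_r\|\pi\|^2_{k,r;B'}.
\]
For large $n$ the last term is absorbed on the left. Hence
\[
\|\Psi\|^2_{k,r;B'}\lesssim r^{-d}\int_{B'}|\Psi|^2d\mu_n+\delta^2q_a^2 .
\]
Finally, Lemma~\ref{lem:event} at scale $r$, Cauchy--Schwarz and \eqref{eq:sums} yield
\[
|T_4|\lesssim\delta_r\sum_{B'}r^dw_a\|\Psi\|_{k,r;B'}\lesssim\delta^{1-\beta}w\big(\|\Psi\|_n+\delta\,\cE(e)^{1/2}\big).
\]
Inserting \eqref{eq:Psi} and adding the four bounds proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flow}}

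Let $W=p^{-1}PJ(\nabla f)$ and $R(t)=\|f(t)\|_{H^2}+\|\dot f(t)\|_{H^1}$.
The heat equation reads
\begin{equation}\label{eq:heatW}
\dot f=p\dv W+2\nabla p\cdot W .
\end{equation}
Since $J$ is Lipschitz, $\|W\|_{H^1}\lesssim R$. Since $p\in C^2$, \eqref{eq:heatW} then gives $\|\dv W\|_{H^1}\lesssim R$.
Set
\[
v=Sf,\qquad e=g-v|_\X,\qquad \omega=\eps+\sqrt\theta,\qquad Y^2=\|e\|_n^2+\|Ge\|_n^2+\theta\,\cE(e).
\]
By \eqref{eq:inverse}, $\|b[e]\|_n\lesssim Y$ and $\cE(e)^{1/2}\lesssim Y/\omega$.

The equation for $g$ has a globally Lipschitz right side, and $S$ is bounded from $L^2$ to $C^0$. So $e$ is Lipschitz on $[0,T]$.
Strong monotonicity of $J$ gives, for almost every $t$,
\begin{equation}\label{eq:energy}
\frac12\frac d{dt}\|e\|_n^2+\lambda\|Ge\|_n^2+\theta\,\cE(e)\le-\langle\cL[v]+\dot v+\theta Lv,e\rangle_n=-(I_1+I_2+I_3+I_4),
\end{equation}
where
\begin{align*}
I_1&=\langle\Sigma^\dagger J(Gv)-SW,\,b[e]\rangle_n,& I_2&=\langle b^*[SW]-\bar b^*[SW],\,e\rangle_n,\\
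I_3&=\langle\bar b^*[SW]+S\dot f,\,e\rangle_n,& I_4&=\theta\langle Lv,e\rangle_n .
\end{align*}

\emph{Gradient error.}
On $B_a$, Taylor's theorem gives $b[v]=\Sigma\nabla v+O(\eps\|v\|_{C^2(2B_a)})$.
By \eqref{eq:dagger} and the Lipschitz bound on $J$,
\[
\Sigma^\dagger J(Gv)-SW=\phi_1+O\big((\eps+\delta)\|v\|_{C^2(2B_a)}\big),\qquad \phi_1:=p^{-1}PJ(\nabla v)-SW .
\]
By \eqref{eq:smooth}, $\|\phi_1\|_{L^2}\lesssim\|\nabla v-\nabla f\|_{L^2}+\|W-SW\|_{L^2}\lesssim\eps R$.
Also $|\nabla\phi_1|\lesssim|\nabla v|+|\nabla^2v|+|\nabla SW|$ almost everywhere, so $[\nabla\phi_1]_0\lesssim R$.
Then \eqref{eq:sample} and \eqref{eq:smooth} give $|I_1|\lesssim(\eps+\delta)RY$.

\emph{Sampling error.}
By \eqref{eq:smooth}, $[SW]_k+[\nabla SW]_k\lesssim R$.
Proposition~\ref{prop:weak} with $\beta=\eta/2$ gives
\[
|I_2|\lesssim\big(\delta^{1-\eta/2}+\delta^{2-\eta/2}/\omega\big)RY .
\]

\emph{Smoothing error.}
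By \eqref{eq:parts} and $\dv S=S\dv$,
\[
\bar b^*[SW]=-A_\eps\big(p\,S\dv W+\nabla p\cdot SW\big)-SW\cdot\nabla A_\eps p .
\]
By \eqref{eq:avg}, Lemma~\ref{lem:moments} and \eqref{eq:smooth}, the function $\bar b^*[SW]+S\dot f$ is therefore within $O(\eps R)$, in $\|\cdot\|_n$, of
\[
\phi_2:=S\dot f-p\,S\dv W-2\nabla p\cdot SW .
\]
Subtracting \eqref{eq:heatW} and using \eqref{eq:smooth} gives $\|\phi_2\|_{L^2}\lesssim\eps R$. Also $[\nabla\phi_2]_0\lesssim R$ by \eqref{eq:smooth}.
So \eqref{eq:sample} yields $|I_3|\lesssim\eps RY$.

\emph{Viscosity.}
We have $\cE(v)^{1/2}\lesssim[\nabla v]_0\lesssim R$, so $|I_4|\le\theta\,\cE(v)^{1/2}\cE(e)^{1/2}\lesssim\sqrt\theta\,RY$.

\emph{Combined error.}
Let $\tau=\omega+\delta^{2-\eta}/\omega$.
The arithmetic-geometric mean inequality gives $\delta\le\delta^{1-\eta/2}\le\tau$.
So the right side of \eqref{eq:energy} is $O(\tau RY)$.
Young's inequality absorbs $\|Ge\|_n^2$ and $\theta\,\cE(e)$ on the left, leaving
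\[
\frac d{dt}\|e\|_n^2\lesssim\|e\|_n^2+\tau^2R^2 .
\]
By Gr\"onwall's inequality and Lemma~\ref{lem:reg}, $\sup_{t\le T}\|e(t)\|_n\lesssim\|e(0)\|_n+\tau\|f_0\|_{H^2}$.

It remains to replace $v$ by $A_\eps f$.
Cauchy--Schwarz and the mass bounds give $\|A_\eps h\|_n\lesssim\|h\|_{L^2}$.
Hence, by \eqref{eq:avg} and \eqref{eq:smooth}, at every time
\[
\|A_\eps f-v\|_n\le\|A_\eps(f-v)\|_n+\|A_\eps v-v\|_n\lesssim\eps\|f\|_{H^1}\lesssim\eps\|f_0\|_{H^2}.
\]
This proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:flow}}

Almost surely, $\Omega_n$ holds for all large $n$.
In case (a), $\tau\le\eps+(n^{\gamma d-1}\log n)^{1-\eta/2}n^\gamma$, which tends to zero if $\eta$ is small.
In case (b), $\tau\le\eps+\delta+\delta^{1-\eta}\to0$.
Apply Theorem~\ref{thm:flow} to $g$ and to the heat flow started from a smooth function $h_0$.
Contractivity of the heat flow and the bound $\|A_\eps h\|_n\lesssim\|h\|_{L^2}$ give
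\[
\limsup_{n\to\infty}\ \sup_{J\in\mathcal J}\ \sup_{t\le T}\|g(t)-A_\eps f(t)\|_n\lesssim\|f_0-h_0\|_\infty ,
\]
and the right side can be made arbitrarily small.
If $f_0\in C^2$, then $\|g_0-A_\eps f_0\|_n=O(\eps)$ by \eqref{eq:avg}.
For $\eps=n^{-1/(d+2)}$ we have $\delta^2=\eps^2\log n$, so $\tau\lesssim\eps^{1-\eta}\log n$ in both cases, for every $\eta\in(0,1)$. \qed

\end{document}
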